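# THE OPTIMAL CONVERGENCE FACTOR OF INNER–OUTER ITERATIONS FOR THE SMALLEST EIGENPAIR AND FOR COERCIVE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that systems with a Hermitian positive definite matrix $A$ are solved by an arbitrary inner solver whose relative error in the energy norm is at most $\gamma<1$. We determine the best worst-case convergence factor per inner solve that a deterministic outer method can achieve on large problems, when $\gamma$ and spectral bounds are known. In the three cases treated it is $\sigma=(q+\gamma)/(1+q\gamma)$, where $q$ is the best factor with exact solves. This is the formula that Notay found for a single step of inexact Rayleigh quotient iteration.

For Hermitian positive definite systems preconditioned by $A$, a short recurrence has relative error at most $2\sigma^N/(1+\sigma^{2N})$ after $N$ inner solves, and no method can guarantee less than $\sigma^{N+1}$. For the simple smallest eigenvalue of a positive definite pencil, with a starting Rayleigh quotient inside the known gap, this recurrence yields a Jacobi–Davidson method whose number of solves is optimal up to lower order terms. The formula also holds for non-Hermitian systems whose preconditioned numerical range lies in a given compact convex set that excludes the origin. The lower bounds concern methods that multiply the matrices, but not their adjoints, by the inputs and outputs of the inner solver.

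**Key words.** eigenvalue, inner–outer iteration, Jacobi–Davidson, variable preconditioning, Chebyshev iteration, numerical range

**AMS subject classifications.** 65F10, 65F15, 65Y20

## 1. Introduction

We study the computation of the smallest eigenpair of a pencil $A-\lambda B$, and the solution of a linear system $Mx=b$, when the basic tool is an approximate solver for the Hermitian positive definite matrix $A$. A *call* to this solver takes a vector $r$ and returns a vector $z$ with

$$\|z-A^{-1}r\|_A\le\gamma\,\|A^{-1}r\|_A ,\tag{1.1}$$

where $0<\gamma<1$ is given. Nothing else is assumed. The solver may be nonsymmetric or nonlinear, and it may change from call to call.

For two one-step methods, the effect of such errors is known exactly. Notay [18] showed that a relative error $\gamma$ in the correction equation of Rayleigh quotient iteration (RQI) turns the convergence factor $q$ of the exact step into

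$$\sigma=\frac{q+\gamma}{1+q\gamma},\qquad\text{that is,}\qquad \frac{1+\sigma}{1-\sigma}=\frac{1+q}{1-q}\cdot\frac{1+\gamma}{1-\gamma}.\tag{1.2}$$

Neymeyr's sharp bound for preconditioned steepest descent [16] has the same form. Notay used his result to compare the Jacobi–Davidson (JD) method with inexact inverse iteration [12] at equal inner work. Behind that comparison lies a more basic question: how fast can *any* outer method converge with a given inner solver?

The difficulty is acceleration. Let $\kappa$ denote the inverse relative gap $\lambda_2/(\lambda_2-\lambda_1)$, or the condition number of $A^{-1}M$. Under (1.1), the sharp bounds in [1, 12, 16] give a number of calls per digit of order $\kappa$, whereas order $\sqrt\kappa$ suffices with exact solves. The accelerated estimates in [18, section 4] and [21] need a fixed Hermitian preconditioner. There are analyses of inexact Chebyshev iteration [7], flexible conjugate gradients [8, 11, 17], and flexible GMRES [9, 10]. In particular, Knyazev and Lashuk [11] showed that a variable preconditioner can slow conjugate gradients to the speed of steepest descent. These works bound particular methods and do not identify the best one.

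Order $\sqrt\kappa$ can be recovered, up to logarithmic factors, by repeating the solver until it is accurate; compare [6]. In convex optimization, inner costs have been reduced by warm starts [4] and by feeding errors back into later steps [5, 14, 20]. Exact rates for two unaccelerated feedback schemes are given in [3]. To our knowledge, the optimal convergence factor under (1.1) has not been determined for any $\kappa>1$ and $\gamma>0$.

We prove that it is given by (1.2), with $q$ the optimal factor for exact solves. In the Hermitian case this means that the Chebyshev bound survives for every $\gamma<1$, with $\sqrt\kappa$ replaced by

$$\sqrt\kappa\;\frac{1+\gamma}{1-\gamma},$$

and that no smaller number will do. The same factor is optimal for the smallest eigenpair, provided that the starting Rayleigh quotient lies inside the known gap. For non-Hermitian systems, (1.2) holds for every compact convex bound on the numerical range that excludes the origin.

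Like Chebyshev iteration, our methods need $\gamma$ and the spectral bounds as input. Optimality refers to the worst case over problems of arbitrary dimension, among the deterministic methods defined in section 2. We assume exact arithmetic outside the inner solver and do not treat interior eigenvalues.

Section 2 recalls two known estimates. Section 3 contains the basic recurrence, and section 4 applies it to the eigenproblem. Non-Hermitian systems are treated in section 5, and the lower bounds are proved in section 6.

**Notation.** The matrices $A$ and $B$ are Hermitian positive definite of order $n$. The pencil has eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $(u,v)=u^*v$ and $\|v\|_A^2=(v,Av)$. In the proofs of sections 3 and 5, $\|\cdot\|$ is the $A$-norm and $\langle u,v\rangle=\operatorname{Re}(u,Av)$. Logarithms are natural unless a base is shown.

## 2. Convergence of standard inexact iterations

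For $u\ne0$, let $\theta=\theta(u)=(u,Au)/(u,Bu)$. We use the relative eigenvalue error and the relative gap,

$$\varepsilon(u)=1-\frac{\lambda_1}{\theta},\qquad \Delta=1-\frac{\lambda_1}{\lambda_2}.$$

When $\theta<\lambda_2$, we also use the ratio

$$\beta(u)=\frac{\varepsilon(u)}{\Delta-\varepsilon(u)}=\frac{\lambda_2}{\lambda_1}\,\frac{\theta-\lambda_1}{\lambda_2-\theta}.$$

**Lemma 2.1** (Knyazev and Neymeyr). *Let $\tilde\lambda<\lambda_1\le\theta<\lambda_2$, and let $\hat t$ solve $(A-\tilde\lambda B)\hat t=-(A-\theta B)u$. Suppose that $t$ approximates $\hat t$ with relative error at most $\tau<1$ in the $(A-\tilde\lambda B)$-norm. Then $\theta(u+t)\le\theta$ and*

$$\beta(u+t)\le\Big(\tau+(1-\tau)\frac{\lambda_1-\tilde\lambda}{\lambda_2-\tilde\lambda}\Big)^2\beta(u).$$

This is the estimate of [12] for the shifted pencil. The version in [1, Theorem 2.1] allows nonsymmetric preconditioners, and hence arbitrary errors. It also allows multiple eigenvalues, so the complex case follows by separating real and imaginary parts.

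**Lemma 2.2** (Notay). *Let $\varepsilon(u)<\Delta/2$ and $\mathcal V=\{t:(t,Au)=0\}$. Then*

$$(\Delta-2\varepsilon(u))\,\|t\|_A^2\le(t,(A-\theta B)t)\le\|t\|_A^2\qquad(t\in\mathcal V).\tag{2.1}$$

*Let $\hat t\in\mathcal V$ solve the correction equation*

$$(v,(A-\theta B)(u+\hat t))=0\qquad\text{for all }v\in\mathcal V.\tag{2.2}$$

*If $t\in\mathcal V$ approximates $\hat t$ with relative error at most $\tau\le1$ in the $(A-\theta B)$-norm, then $\theta(u+t)\le\theta$ and*

$$\beta(u+t)\le\Big(\frac{\beta(u)+\tau}{1+\beta(u)\tau}\Big)^2\beta(u).$$

This is [18, Lemma 3.1, Theorem 3.2, and (4.3)] applied to the pair $(-B,A)$. That pair has eigenvalues $-1/\lambda_i$, Rayleigh quotient $-1/\theta$, and shifted matrix $(A-\theta B)/\theta$. In the lower bound of (2.1) we have dropped a factor $\theta/\lambda_1\ge1$. Reversing the pencil makes the projection onto $\mathcal V$ orthogonal in the norm of (1.1).

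**Outer methods.** A *method with $N$ calls* is any deterministic procedure of the following kind.

- It is given $n$, $\gamma$, bounds on the spectrum or numerical range, and the initial data. These are $b$ for a linear system, and $u_0$, $Au_0$, $Bu_0$, and a bound on $\varepsilon(u_0)$ for an eigenproblem.
- At each call it chooses an arbitrary vector $r$. It receives a vector $z$ satisfying (1.1), together with the products of $r$ and $z$ by $A$ and by $M$ (or $B$).
- After $N$ calls it returns an arbitrary vector, nonzero in the case of an eigenproblem.

Storage and other arithmetic are unrestricted. A product with a vector outside the span of the earlier inputs and outputs costs one more call. Some such rule is necessary, since products alone eventually determine the solution. All methods constructed below are of this kind.

## 3. Convergence of a warm-started Chebyshev iteration

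Let $M$ be Hermitian with $\ell A\le M\le LA$, where $0<\ell<L$. Put

$$\kappa=\frac L\ell,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\sigma=\frac{q+\gamma}{1+q\gamma}.\tag{3.1}$$

By (1.2), there is a number $\omega>0$ such that

$$\omega\ell=\Big(\frac{1-\sigma}{1-\gamma}\Big)^2,\qquad\omega L=\Big(\frac{1+\sigma}{1+\gamma}\Big)^2.\tag{3.2}$$

Let $c_{-1}=0$ and $c_k=1+\sigma^2+\dots+\sigma^{2k}$. Starting from $y_{-1}=y_0=s_{-2}=s_{-1}=0$, compute for $k=0,\dots,N-1$

$$\begin{aligned}
r_k&=\omega\big[(c_k-\gamma\sigma c_{k-1})\,b-M(y_k-\gamma\sigma y_{k-1})\big]-\sigma^2As_{k-2},\\
s_k&=\sigma^2s_{k-2}+z_k,\\
y_{k+1}&=y_k+\sigma^2(y_k-y_{k-1})+s_k-\gamma\sigma s_{k-1},
\end{aligned}\tag{3.3}$$

where $z_k$ is the answer of the solver to $r_k$. The result is

$$x_N=\frac{y_N-\sigma^2y_{N-2}}{1+\sigma^{2N}}.\tag{3.4}$$

Each step needs one call, one product with each matrix, and a fixed number of stored vectors. The distinctive feature is that each inner solve starts from a damped copy of the inner solution found *two* steps earlier.

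**Theorem 3.1.** *Let $\ell A\le M\le LA$ as above, and let $Mx=b$. For every solver satisfying (1.1) and every $N\ge1$,*

$$\|x-x_N\|_M\le\frac{2\sigma^N}{1+\sigma^{2N}}\,\|x\|_M .$$

*Proof.* We construct a nonincreasing quadratic form, a technique familiar from [3, 13].

The operator $C=\omega A^{-1}M$ is self-adjoint in the $A$-inner product. Set

$$g_k=\sigma^{-k}(c_kx-y_k)\quad(k\ge-1),\qquad g_{-2}=-x,$$

$$h_k=Cg_k,\qquad p_k=\sigma^{-k}s_k,\qquad a_k=p_k-\gamma p_{k-1}.$$

Then $g_0=x$ and $g_{-1}=0$. Since $c_{k+1}=(1+\sigma^2)c_k-\sigma^2c_{k-1}$, the last line of (3.3) gives

$$a_k=(1+\sigma^2)g_k-\sigma(g_{k+1}+g_{k-1}).\tag{3.5}$$

This also holds for $k=-1$, by the choice of $g_{-2}$. The first two lines of (3.3) give $\sigma^{-k}A^{-1}r_k=h_k-\gamma h_{k-1}-p_{k-2}$ and $\sigma^{-k}z_k=p_k-p_{k-2}$. Hence (1.1) reads

$$\|p_k-h_k+\gamma h_{k-1}\|\le\gamma\,\|p_{k-2}-h_k+\gamma h_{k-1}\|.\tag{3.6}$$

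For $k\ge-1$, define $W_k=\langle g_k,h_k\rangle-\langle g_{k+1},h_{k-1}\rangle$ and

$$V_k=\|p_k\|^2+\gamma^2\|p_{k-1}\|^2+(1-\gamma^2)^2\|h_k\|^2-2\langle p_k-\gamma^3p_{k-1},h_k\rangle+2\gamma\sigma W_k .$$

By (3.5) and the self-adjointness of $C$,

$$\sigma(W_k-W_{k-1})=\langle a_k,h_{k-1}\rangle-\langle a_{k-1},h_k\rangle\qquad(k\ge0).$$

Substituting $a_k=p_k-\gamma p_{k-1}$, we obtain

$$\begin{aligned}
V_k-V_{k-1}={}&\|p_k-h_k+\gamma h_{k-1}\|^2-\gamma^2\|p_{k-2}-h_k+\gamma h_{k-1}\|^2\\
&-(1-\gamma^2)\|p_{k-1}-h_{k-1}+\gamma h_k\|^2 .
\end{aligned}\tag{3.7}$$

Indeed, both sides expand to

$$\begin{aligned}
&\|p_k\|^2-(1-\gamma^2)\|p_{k-1}\|^2-\gamma^2\|p_{k-2}\|^2+(1-\gamma^2)^2\big(\|h_k\|^2-\|h_{k-1}\|^2\big)\\
&\quad-2\langle p_k-\gamma^2p_{k-2},\,h_k-\gamma h_{k-1}\rangle+2(1-\gamma^2)\langle p_{k-1},\,h_{k-1}-\gamma h_k\rangle .
\end{aligned}$$

From (3.6) and (3.7),

$$V_k\le V_{-1}=2\gamma\sigma\langle x,Cx\rangle.\tag{3.8}$$

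We next bound $V_k$ from below. Let $e=g_{k+1}-g_{k-1}$. We have

$$4\langle g_{k+1},h_{k-1}\rangle=\langle g_{k+1}+g_{k-1},C(g_{k+1}+g_{k-1})\rangle-\langle e,Ce\rangle,$$

$$2(p_k-\gamma^3p_{k-1})=(1-\gamma^2)(p_k+\gamma p_{k-1})+(1+\gamma^2)a_k .$$

Eliminating $g_{k+1}+g_{k-1}$ by (3.5), we find

$$2V_k=\gamma\sigma\langle e,Ce\rangle+\|p_k+\gamma p_{k-1}-(1-\gamma^2)h_k\|^2+D,\tag{3.9}$$

where, with $\alpha=1+\gamma^2-\frac\gamma\sigma(1+\sigma^2)$,

$$D=\big\langle a_k,(I-\tfrac\gamma\sigma C)a_k\big\rangle-2\alpha\langle a_k,Cg_k\rangle+\big\langle g_k,\big[(1-\gamma^2)^2C^2-\tfrac\gamma\sigma(1-\sigma^2)^2C\big]g_k\big\rangle .$$

In an $A$-orthonormal eigenbasis of $C$, the form $D$ splits into blocks

$$\begin{pmatrix}1-\frac\gamma\sigma\mu&-\alpha\mu\\[2pt]-\alpha\mu&(1-\gamma^2)^2\mu^2-\frac\gamma\sigma(1-\sigma^2)^2\mu\end{pmatrix},\qquad\omega\ell\le\mu\le\omega L .$$

The first entry is positive by (3.2), because $\gamma<\sigma$ and $(1+t)^2/t$ decreases on $(0,1)$. The determinant equals

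$$\frac{\gamma\mu}{\sigma}\big[(1-\gamma)^2\mu-(1-\sigma)^2\big]\big[(1+\sigma)^2-(1+\gamma)^2\mu\big],$$

which is nonnegative, again by (3.2). Thus $D\ge0$.

Now (3.8) and (3.9) give $\|g_{k+1}-g_{k-1}\|_M\le2\|x\|_M$. Take $k=N-1$. Since $c_N-\sigma^2c_{N-2}=1+\sigma^{2N}$, we have

$$\sigma^N(g_N-g_{N-2})=(1+\sigma^{2N})(x-x_N),$$

and the bound follows. $\square$

## 4. Convergence of the JD method

Assume that a number $\kappa\ge1/\Delta$ is known. Define $q$ and $\sigma$ from $\kappa$ as in (3.1), and put

$$\rho=1-1/\kappa,\qquad s=\log(1/\sigma).$$

For $\kappa=1/\Delta$, the number $q$ is the classical convergence factor of the Lanczos method applied to $A^{-1}B$.

The recurrence (3.3) can be run on the subspace $\mathcal V$ of Lemma 2.2. Let $P=I-u(Au)^*/(u,Au)$ be the $A$-orthogonal projector onto $\mathcal V$. The exact inner solution on $\mathcal V$ for a right-hand side $r$ is $PA^{-1}r=A^{-1}P^*r$. We therefore call the solver on $P^*r$ and apply $P$ to its answer. This does not increase the error, so (1.1) holds on $\mathcal V$.

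**Lemma 4.1.** *Let $0<\delta<1$, $\eta=\min(1/4,\delta^2)$, and $\varepsilon(u)\le\eta\rho/\kappa$. Applying (3.3)–(3.4) to the correction equation (2.2) yields $t$ with $\varepsilon(u+t)\le\delta^2\varepsilon(u)$ in at most*

$$1+\frac{\log(1/\delta)+6}{s}$$

*calls.*

*Proof.* By (2.1), Theorem 3.1 applies on $\mathcal V$ with $L=1$ and condition number $\kappa'=\kappa/(1-2\eta\rho)$. Let $s'$ be the corresponding value of $s$. After $k=\lceil\log(12/\delta)/s'\rceil$ calls, the relative error is at most $\tau=\delta/6$.

We have $\beta(u)\le\eta/(1-\eta)\le1/3$. Since $\eta\le\delta/2$, we also have $\beta(u)\le2\delta/3$. Lemma 2.2 and the relation $\varepsilon=\Delta\beta/(1+\beta)$ give

$$\varepsilon(u+t)\le(\beta(u)+\tau)^2\,(1+\beta(u))\,\varepsilon(u)\le\tfrac{25}{27}\,\delta^2\varepsilon(u).$$

It remains to bound $k$. Regard $s$ as a function of the condition number, through $\coth(s/2)=\sqrt\kappa\,(1+\gamma)/(1-\gamma)$. On $[\kappa,\kappa']$ this function is at most $\log(1/q)$, so

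$$-\frac{d\log s}{d\log\kappa}=\frac{\sinh s}{2s}\le\frac{\cosh s}2\le\frac{q+q^{-1}}4\le\frac1\rho .$$

By integration and Bernoulli's inequality, $s'/s\ge(1-2\eta\rho)^{1/\rho}\ge1-2\eta$. Hence

$$k\le1+\frac{(1+4\eta)\log(12/\delta)}{s}.$$

Finally, $4\eta\log(12/\delta)$ is largest at $\delta=1/2$, where it equals $\log24$, and $\log12+\log24<6$. $\square$

As usual with the JD method, we first use a fixed target and then switch to the Rayleigh quotient.

**Theorem 4.2.** *Let $\kappa\ge1/\Delta$ and $\xi,\delta\in(0,1)$ be given, and suppose that $\varepsilon(u_0)\le(1-\xi)/\kappa$. Put*

$$m=\Big\lceil3\log\frac4{\rho\xi}\Big\rceil,\qquad J=\big\lceil\log_2\big(1+\log_2(1/\delta)\big)\big\rceil .$$

*For every solver satisfying (1.1), $m$ steps of inexact inverse iteration followed by $J$ JD steps, all using (3.3)–(3.4), produce $u$ with $\varepsilon(u)\le\delta^2\varepsilon(u_0)$. The number of calls satisfies*

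$$N\le\frac{\log(1/\delta)}{\log(1/\sigma)}+(m+J)\Big(1+\frac6{\log(1/\sigma)}\Big).\tag{4.1}$$

*Proof.* Take the target $\tilde\lambda=\rho^2\theta(u_0)$. Since $\lambda_1\le\theta(u_0)\le\lambda_1/\rho\le\lambda_2$, it lies in $[\rho^2\lambda_1,\rho\lambda_1]$. Consequently

$$\kappa^{-1}A\le A-\tilde\lambda B\le A,\qquad\frac{\lambda_1-\tilde\lambda}{\lambda_2-\tilde\lambda}\le\frac{1-\rho^2}{\rho^{-1}-\rho^2}\le\frac23 .$$

By Theorem 3.1, $\lceil(\log4)/s\rceil$ calls solve the system in Lemma 2.1 with $\tau=1/2$. Each such step multiplies $\beta$ by at most $(5/6)^2$. After $m$ steps,

$$\varepsilon\le(5/6)^{2m}\Delta\,\beta(u_0)\le(5/6)^{2m}\frac{\varepsilon(u_0)}\xi\le\frac\rho4\,\varepsilon(u_0)\le\frac\rho{4\kappa}.$$

Now let $\delta_j=\delta^{2^j/(2^J-1)}$ for $j=0,\dots,J-1$. These numbers have product $\delta$, and $\delta_0\ge1/2$. Apply Lemma 4.1 with each of them in turn. Its hypothesis holds by induction, since before step $j$

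$$\varepsilon\le\frac\rho{4\kappa}\prod_{i<j}\delta_i^2=\frac\rho{4\kappa}\Big(\frac{\delta_j}{\delta_0}\Big)^2\le\frac\rho\kappa\min\big(\tfrac14,\delta_j^2\big).$$

Adding the numbers of calls gives (4.1). $\square$

When $\kappa=1/\Delta$, every starting vector with $\theta(u_0)<\lambda_2$ meets the hypothesis for some $\xi$. The second term of (4.1), which accounts for the first phase and all restarts, grows only like $\log\log(1/\delta)$.

## 5. Convergence in the non-Hermitian case

Let $\Sigma\subset\mathbb C$ be compact and convex, not a single point, with $0\notin\Sigma$. Assume only that

$$\frac{(v,Mv)}{(v,Av)}\in\Sigma\qquad\text{for all }v\ne0.\tag{5.1}$$

Let $\Psi$ map the unit disc conformally onto the complement of $\Sigma$ in the Riemann sphere. Normalize it so that $\Psi(0)=\infty$ and $\Psi(q)=0$ for some $q\in(0,1)$. This $q$ is the convergence factor given by Faber polynomials with exact solves [2]. For $\Sigma=[\ell,L]$ it agrees with (3.1). Define $\sigma$ by (1.2).

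We use two classical consequences of convexity [19, Chapter 2]:

$$\operatorname{Re}\frac{\mu-\Psi(w)}{w\Psi'(w)}>0\quad(\mu\in\Sigma),\qquad\operatorname{Re}\Big(-1-\frac{w\Psi''(w)}{\Psi'(w)}\Big)>0\qquad(|w|<1).\tag{5.2}$$

By the Herglotz formula, the second inequality shows that $w^2\Psi'(w)$ is a constant multiple of $\exp\big(2\int\log(1-tw)\,d\pi(t)\big)$, for a probability measure $\pi$ on the unit circle. In particular, $w^2\Psi'(w)$ is bounded.

Formula (1.2) enters through the change of variable

$$w=w(\zeta)=\frac{\zeta-\gamma}{1-\gamma\zeta},\qquad w(\gamma)=0,\quad w(\sigma)=q .$$

Define analytic functions of $\zeta$ in the unit disc by

$$H_0=-\frac{\Psi(w)}{w\Psi'(w)},\qquad H_1=\frac1{w^2\Psi'(w)},\qquad\chi=\nu\,\frac{\sigma-\zeta}{H_0}.$$

Here $H_0(\gamma)=1$, and the only zero of $H_0$ is a simple one at $\sigma$. We choose the constant $\nu$ so that $\chi(\sigma)=\sigma$. The function $\chi$ is bounded, because $w^2\Psi'$ is bounded and $0\notin\Sigma$. Finally, put $d=(\sigma-\gamma)(1-\gamma\sigma)/\gamma>0$.

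Collect the inputs and outputs of the solver in the formal series

$$R=\sum_{k\ge0}\sigma^{-k}r_k\zeta^k,\qquad Z=\sum_{k\ge0}\sigma^{-k}z_k\zeta^k .$$

The method is $x_N=z_0+\dots+z_{N-1}$, with inputs prescribed by

$$(1-\gamma^2)R=\Big[1+\frac\gamma w\Big(1-\frac{d\,\zeta H_0}{(\sigma-\zeta)(1-\sigma\zeta)}\Big)\Big]AZ+\frac{\gamma dH_1}{(\sigma-\zeta)(1-\sigma\zeta)}\,(\chi b-\zeta MZ).\tag{5.3}$$

All functions are expanded at $\zeta=0$. The square bracket vanishes there, since $w(0)=-\gamma$. Thus $r_k$ is a fixed linear combination of $b$ and of the vectors $Az_j$, $Mz_j$ with $j<k$.

For example, for the disc $|\mu-1|\le q$, (5.3) reduces to

$$r_0=\frac{1-\gamma\sigma}{1-\gamma^2}\,b,\qquad r_k=\frac{(1-\gamma\sigma)^2}{1-\gamma^2}\,(b-Mx_k)+\sigma^2(r_{k-1}-Az_{k-1}).$$

For general $\Sigma$ the recurrence need not be short.

**Theorem 5.1.** *Assume (5.1) and let $Mx=b$. There is a constant $K$, depending only on $\Sigma$ and $\gamma$, such that for every solver satisfying (1.1) and every $N\ge1$,*

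$$\|x-x_N\|_A\le K\sigma^N\|x\|_A .$$

*Proof.* We may scale so that $\|x\|=1$. Constants in $O(\cdot)$ depend only on $\Sigma$ and $\gamma$.

For formal series with vector coefficients, write $\langle S,T\rangle_N=\sum_{k<N}\langle S_k,T_k\rangle$, with associated seminorm $\|\cdot\|_N$. Let $\Lambda_k=\Lambda_k(S)$ be the coefficient of $\zeta^{k-1}$ in $S/(\gamma-\zeta)$, with $\Lambda_0=0$. Then $S_k=\gamma\Lambda_{k+1}-\Lambda_k$ and $(S/w)_k=\gamma\Lambda_k-\Lambda_{k+1}$. The differences of the squared norms telescope, so

$$\|S/w\|_N^2=\|S\|_N^2+(1-\gamma^2)\|\Lambda_N(S)\|^2 .\tag{5.4}$$

Introduce

$$H=H_0I+wH_1A^{-1}M,\qquad F=\frac{\chi x-\zeta Z}{\sigma-\zeta},\qquad U=HF,\qquad G=\frac{U-\nu x}{1-\sigma\zeta}.$$

The function $(\chi-\sigma)/(\sigma-\zeta)$ is bounded and analytic, so $F_N=\sigma^{-N}(x-x_N)+O(1)$. It therefore suffices to prove $F_N=O(1)$. Put

$$a=\Lambda_N(Z+dG),\qquad t=\Lambda_N(F-U),\qquad g=G_{N-1}.$$

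We first use the accuracy of the solver. Expanding squares shows that (1.1) is equivalent to $\|(1-\gamma^2)A^{-1}r-z\|\le\gamma\|z\|$. Since $H_0F=\nu x-\zeta H_0Z/(\sigma-\zeta)$, equation (5.3) says that

$$(1-\gamma^2)A^{-1}R-Z=\gamma\,(Z+dG)/w .$$

Hence $\|(Z+dG)/w\|_N\le\|Z\|_N$, and (5.4) gives

$$(1-\gamma^2)\|a\|^2+d^2\|G\|_N^2\le-2d\,\langle Z,G\rangle_N .\tag{5.5}$$

We next use the numerical range. By (5.1) and (5.2), $\langle v,H(\zeta)v\rangle\ge0$ in the disc. Moreover, $H(\gamma)=I$. Thus $\Theta=(I-H)(I+H)^{-1}$ is analytic, has norm at most one, and vanishes at $\gamma$. By the Schwarz lemma, $\Theta/w$ also has norm at most one. Multiplication by $\Theta/w$ is therefore a contraction of the Hardy space. Being lower triangular, it is also a contraction for $\|\cdot\|_N$. As $F-U=\Theta(F+U)$, (5.4) yields

$$(1-\gamma^2)\|t\|^2\le4\langle F,U\rangle_N .\tag{5.6}$$

To combine (5.5) and (5.6), observe that $F_k-\sigma F_{k+1}=Z_k-\chi_{k+1}x$, where the coefficients $\chi_k$ are square summable. Also $U=(1-\sigma\zeta)G+\nu x$ and $F_0=O(1)$. Summation by parts gives

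$$\langle F,U\rangle_N=\langle Z,G\rangle_N+\sigma\langle F_N,g\rangle+O(1+\|G\|_N).\tag{5.7}$$

The definitions of $F$, $G$, and $d$ also give

$$\gamma(Z+dG)+(\sigma-\gamma)(F-U)=-\sigma(\gamma-\zeta)\Big(\frac F\zeta+(\sigma-\gamma)G\Big)+\frac{\gamma\chi-(\sigma-\gamma)\nu\zeta}{\zeta}\,x .$$

The last numerator is bounded and analytic, and it vanishes at $\gamma$. Dividing by $\gamma-\zeta$ and taking the coefficient of $\zeta^{N-1}$, we get

$$\sigma F_N=-\gamma a-(\sigma-\gamma)t-\sigma(\sigma-\gamma)g+O(1).\tag{5.8}$$

Add $d/2$ times (5.6) to (5.5), and insert (5.7) and (5.8). Let $e=g/(1-\gamma^2)$. Using $d\gamma^2+(\sigma-\gamma)^2=\sigma(\sigma-\gamma)(1-\gamma^2)$ to complete the squares, we obtain

$$(1-\gamma^2)\Big[\|a+d\gamma e\|^2+\frac d2\|t+2(\sigma-\gamma)e\|^2+d^2\gamma^2\|e\|^2\Big]+d^2\|G\|_N^2\le O(1+\|G\|_N).$$

It follows that $\|G\|_N=O(1)$, and then that $g$, $a$, and $t$ are $O(1)$. By (5.8), so is $F_N$. $\square$

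## 6. Sharpness of the bounds

We now show that no method improves on $\sigma$. The first step adapts the rotation argument used for exact matrix–vector products by Nemirovsky [15]. Let $E_j$ be the span of the first $j$ coordinate vectors.

**Lemma 6.1.** *Let $A_0$ and $M_0$ be upper Hessenberg of order $j_0+N+1$, with $A_0$ Hermitian positive definite, and let the initial vectors lie in $E_{j_0}$. Suppose that, for every $j$, each $r\in E_j$ has an answer in $E_j$ satisfying (1.1) for $A_0$. Fix a scalar $\mu$ and $n\ge j_0+2N+2$. For a matrix $Q$ with $n$ rows and orthonormal columns, consider*

$$A=QA_0Q^*+(I-QQ^*),\qquad M=QM_0Q^*+\mu(I-QQ^*),$$

*with the initial vectors multiplied by $Q$. For every method with $N$ calls, one can choose $Q$ and answers satisfying (1.1) so that the returned vector $v$ has $Q^*v\in E_{j_0+N}$.*

*Proof.* Fix the first $j_0$ columns of $Q$. Each further column will be chosen orthogonal to the earlier columns and to all inputs made so far.

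Suppose that $j$ columns are fixed when the method submits $r$. Then $Q^*r\in E_j$, and both $Q^*r$ and $r'=(I-QQ^*)r$ are already determined. Answer $z=Qz'+r'$, where $z'\in E_j$ is an admissible answer to $Q^*r$. This satisfies (1.1). Now fix column $j+1$. By the Hessenberg structure, this determines the products of $r$ and $z$ by $A$ and $M$.

After $N$ calls, one column remains. Choose it orthogonal to $v$ as well. The bound on $n$ leaves room for all these choices. $\square$

**Theorem 6.2.** *Let $0<\gamma<1$ and $n\ge2N+4$. In each case below, for every method with $N$ calls in the sense of section 2, there are a problem of order $n$ and answers satisfying (1.1) such that the returned vector $v$ obeys the stated bound.*

*(a) For Hermitian systems with $\ell A\le M\le LA$ and $\sigma$ as in section 3,*

$$\|x-v\|_M\ge\sigma^{N+1}\|x\|_M>0 .$$

*(b) For systems satisfying (5.1) and $\sigma$ as in section 5,*

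$$\|x-v\|_A\ge K'\sigma^N\|x\|_A>0,$$

*where $K'>0$ depends only on $\Sigma$ and $\gamma$.*

*(c) For eigenproblems with $\Delta=1/\kappa$, $\sigma$ as in section 4, and any prescribed $\varepsilon(u_0)=\varepsilon_0$ with $0<\varepsilon_0<\min\big(\frac1\kappa,\frac{\kappa-1}{\kappa+3}\big)$,*

$$\varepsilon(v)\ge\tfrac15\,\sigma^{2N+2}\varepsilon_0 .$$

*Proof.* We use one construction for all three cases, with $\Sigma=[\ell,L]$ in (a) and $\Sigma=[1/\kappa,1]$ in (c).

Write functions in $L^2$ of the unit circle as $p=\sum_{i\in\mathbb Z}p_i\zeta^{-i}$. With normalized arc length, define

$$\mathsf a(p,p')=\int|1-\gamma\zeta|^2\,\bar p\,p',\qquad\mathsf m(p,p')=\int f\,\bar p\,p',\qquad f=|1-\gamma\zeta|^2\,\Psi(w(\zeta)).$$

The quotient $\mathsf m(p,p)/\mathsf a(p,p)$ is an average of boundary values of $\Psi$, so it lies in $\Sigma$.

On the circle, $\zeta f=(1-\gamma\zeta)(\zeta-\gamma)\Psi(w(\zeta))$. This function is bounded and analytic in the disc, and its only zero is a simple one at $\sigma$. Hence

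$$\mathsf m(\zeta^{-i},\zeta^{-j})=0\qquad(i\ge j+2).$$

Furthermore, $1/f$ is a nonzero multiple of $\zeta/(\zeta-\sigma)$ plus a bounded analytic function that vanishes at $0$. A suitable multiple $x$ of $1/f$ therefore satisfies

$$x_i=\sigma^i\quad(i\ge0),\qquad\mathsf m(p,x)=\bar p_0\,\mathsf m(x,x)\quad\text{for all }p.\tag{6.1}$$

Let $A_0$ and $M_0$ be the matrices of the two forms in the basis

$$\sum_{i\le0}x_i\zeta^{-i},\quad\zeta^{-1},\ \dots,\ \zeta^{-N},\quad\sum_{i>N}x_i\zeta^{-i}.\tag{6.2}$$

Both are upper Hessenberg. The span of this basis contains $x$, and the right-hand side $M_0x$ lies in $E_1$ by (6.1).

We check the assumption of Lemma 6.1 on the answers. We have

$$\mathsf a(p,p)=\sum_i|p_i-\gamma p_{i+1}|^2=\sum_i|p_i-\gamma p_{i-1}|^2 .\tag{6.3}$$

If $p$ is supported on $i\le j$ and $p'$ on $i>j$, it follows that

$$|\mathsf a(p,p')|=\gamma|p_j||p'_{j+1}|\le\gamma\|p\|_{\mathsf a}\|p'\|_{\mathsf a}.$$

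Given $r\in E_{j+1}$, split $A_0^{-1}r=p+p'$ in this way. This vector is $\mathsf a$-orthogonal to $p'$. Thus $\|p'\|_{\mathsf a}\le\gamma\|p\|_{\mathsf a}$, and the sine of the angle between $A_0^{-1}r$ and $p$ is $\|p'\|_{\mathsf a}/\|p\|_{\mathsf a}\le\gamma$. The projection of $A_0^{-1}r$ onto the line spanned by $p$ is therefore an admissible answer in $E_{j+1}$.

Apply Lemma 6.1 with $j_0=1$ and any $\mu\in\Sigma$. The vector $Q^*v$ represents a function $p$ with $p_i=0$ for $i>N$. By (6.3),

$$\|x-p\|_{\mathsf a}\ge(1-\gamma\sigma)\sigma^{N+1}.$$

The component of $v$ outside the range of $Q$ only increases the error, and $\|x\|_{\mathsf a}$ does not depend on $N$. This proves (b).

For an interval we take $f=|1-\sigma\zeta|^2/\omega$. By (3.2), $f/|1-\gamma\zeta|^2$ ranges over $[\ell,L]$, and $f$ has all the properties used above. Now $x_i=\sigma^{|i|}$ and $\omega\,\mathsf m(p,p)=\sum_i|p_i-\sigma p_{i+1}|^2$. Hence $\omega\|x\|_{\mathsf m}^2=1-\sigma^2$. Whenever $p_i=0$ for $i>N$,

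$$\|x-p\|_{\mathsf m}^2\ge\frac1\omega\sum_{i>N}(1-\sigma^2)^2\sigma^{2i}=\sigma^{2N+2}\|x\|_{\mathsf m}^2 .\tag{6.4}$$

This proves (a).

For (c), let $\hat x=\sqrt{\varepsilon_0}\,x/\|x\|_{\mathsf m}$. On pairs $(\alpha,p)$, with $\alpha\in\mathbb C$ and $p$ in the span of (6.2), redefine $A_0$ and $M_0$ by the quadratic forms

$$|\alpha|^2+\|p\|_{\mathsf a}^2\qquad\text{and}\qquad\|p-\alpha\hat x\|_{\mathsf m}^2 .$$

Both matrices are tridiagonal by (6.1). Put $B_0=A_0-M_0$ and $u_0=(1,0)$.

We claim that $B_0$ is positive definite. By (3.2), and since $p_i=\sigma^{-i}p_0$ for $i\le0$,

$$D(p):=\|p\|_{\mathsf a}^2-\|p\|_{\mathsf m}^2=\frac{(1-\gamma)^2(\kappa-1)}{4\kappa}\sum_i|p_i+p_{i-1}|^2\ge\frac{\kappa-1}4\,\|x\|_{\mathsf m}^2|p_0|^2 .$$

Also $D(p)>0$ for $p\ne0$. For such $p$, (6.1) and the bound on $\varepsilon_0$ give

$$|\mathsf m(p,\hat x)|^2\le\frac{4\varepsilon_0}{\kappa-1}\,D(p)<(1-\varepsilon_0)D(p).$$

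The quadratic form of $B_0$ is $(1-\varepsilon_0)|\alpha|^2+2\operatorname{Re}\big(\alpha\,\mathsf m(p,\hat x)\big)+D(p)$, so the claim follows.

The matrix $M_0$ is semidefinite and singular, and $M_0\ge A_0/\kappa$ on the hyperplane $\alpha=0$. Hence the pencil $A_0-\lambda B_0$ has $\lambda_1=1$ and relative gap at least $1/\kappa$. For this pencil, $\varepsilon$ is the quotient of the forms of $M_0$ and $A_0$. In particular, $\varepsilon(u_0)=\varepsilon_0$.

Let $(\alpha,p)\ne0$ have $p_i=0$ for $i>N$, and put $T=\sigma^{-N-1}\|p-\alpha\hat x\|_{\mathsf m}$. By (6.4), $|\alpha|\sqrt{\varepsilon_0}\le T$, and therefore $\|p\|_{\mathsf m}\le2T$. Consequently

$$|\alpha|^2+\|p\|_{\mathsf a}^2\le(\varepsilon_0^{-1}+4\kappa)T^2\le5T^2/\varepsilon_0 .$$

Thus $\varepsilon\ge\frac15\sigma^{2N+2}\varepsilon_0$ for every such pair.

Finally, apply Lemma 6.1 with $j_0=2$ and $\mu=1/\kappa$, solving exactly in the new coordinate, and put $B=A-M$. The added block makes $\Delta$ equal to $1/\kappa$. The value $\varepsilon(v)$ is a weighted mean of $1/\kappa$ and the value at $Q^*v$, which proves (c). $\square$

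By (c), guaranteeing $\varepsilon(v)\le\delta^2\varepsilon_0$ requires

$$N\ge\frac{\log(1/\delta)-1}{\log(1/\sigma)}-1 .$$

The leading term of (4.1) is therefore optimal, including its constant.

**Illustration and comparison.** The table gives the asymptotic number of calls needed to reduce $\delta$ by a factor of ten, for a relative gap $\Delta=10^{-4}$. The entries are evaluated from the worst-case bounds, with no upper bound on $\lambda_n$. With exact solves the optimal number is $115$.

| Method | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=0.9$ |
|---|---|---|---|
| Inexact inverse iteration [12] | $2.6\cdot10^4$ | $4.6\cdot10^4$ | $2.3\cdot10^5$ |
| Steepest descent [16] | $1.4\cdot10^4$ | $3.5\cdot10^4$ | $2.2\cdot10^5$ |
| Theorems 4.2 and 6.2 | $141$ | $345$ | $2187$ |

Write $\Gamma=(1+\gamma)/(1-\gamma)$. If the solver is a fixed Hermitian matrix, preconditioned conjugate gradients works with a condition number at most $\kappa\Gamma$. By Theorems 3.1 and 6.2, the corresponding number for an arbitrary solver is exactly $\kappa\Gamma^2$. For large $\kappa$, giving up linearity and symmetry thus costs a factor $\sqrt\Gamma$ in the worst-case number of calls.

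The formula also indicates how accurately the inner systems should be solved. Suppose that a call costs $t=\log(1/\gamma)$ units of work and that the outer work is negligible. With $s=\log(1/\sigma)$, (1.2) becomes

$$\tanh\frac s2=\frac{1-q}{1+q}\,\tanh\frac t2 .$$

Since $s<t$, we have $ds/dt=\sinh s/\sinh t<s/t$. The progress per unit of work, $s/t$, therefore decreases strictly as the inner solves become more accurate. Its supremum $(1-q)/(1+q)$ is approached as $\gamma\to1$. In that limit, and in the worst case, one digit of the eigenvector costs $\sqrt{\lambda_2/(\lambda_2-\lambda_1)}$ times as much as one digit of the solution of a system with $A$.
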